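# Memory Capacity of Recurrent Networks with Bounded Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical limits on the memory of a recurrent network count its units or its states. A physical network is also limited by its power, and it has not been known how much memory a given power can sustain. In this paper, we answer this question for autonomous Markov networks of any size and with any nonlinearity. For a Gaussian input channel and entropy production rate $\sigma$, we show that the largest possible Fisher memory at lag $t$ is $(1+o(1))\sqrt{\sigma/(8\pi t)}$ as $\sigma t\to\infty$. Hence the optimal capacity between a fixed shortest lag and a long horizon $T$ is asymptotically $\sqrt{\sigma T/(2\pi)}$. A gated network with a noisy clock attains both constants, whereas linear networks are limited to order $(\sigma T)^{1/3}$. We also show that the optimal memory lifetime of $N$ Markov synapses, each dissipating $\sigma\le1$ per plasticity event, is $\Theta(N+\sigma N^2)$.

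## 1. Introduction

The short-term memory of a recurrent network is commonly measured by how much its present state reveals about each past input. Summing over lags gives the *memory capacity*, which has been bounded in terms of the number of units for linear networks and for linear readouts [1, 2, 3]. A parallel theory studies online learning with synapses that have a bounded number of internal states [4, 5].

Brains and physical reservoir computers must also pay for memory in energy. This cost has been computed for particular synaptic models [6]. Thermodynamic inequalities also charge a constant amount of dissipation for each bit that is learned [7, 8], which suggests that capacity might grow in proportion to the energy spent. The general problem has, to our knowledge, remained open: *what is the largest memory that any recurrent network can have at a given rate of dissipation?*

In this paper, we solve this problem asymptotically, including the constant. Let $J(t)$ be the Fisher memory curve and let $\sigma$ bound the entropy production rate. Over all networks with a Gaussian input channel,

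$$\sup J(t)=(1+o(1))\sqrt{\frac{\sigma}{8\pi t}}\qquad\text{as }\sigma t\to\infty. \tag{1}$$

A capacity of $k$ over a long horizon therefore costs about $2\pi k^2$ units of entropy per horizon, however many units are available.

The quadratic cost comes from keeping time. To report the input at lag $t$, a network must retain both the input and its age. We show that a network of low dissipation is hard to distinguish from one that runs at a slightly different speed, so that its memory is blurred over a window of length about $\sqrt{t/\sigma}$. The proof does not assume that the network contains a clock.

The paper is organized as follows. Section 2 discusses earlier work and defines the model. Section 3 bounds the memory of reversible, linear and general networks. Section 4 constructs a network that attains Eq. (1). Section 5 treats synapses, and Section 6 discusses limitations.

## 2. Background

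### 2.1 Memory Capacity and Its Cost

Jaeger [1] bounded the reconstruction capacity of a linear readout by the number of units, and Dambre et al. [3] extended the bound to nonlinear targets. Ganguli, Huh and Sompolinsky [2] introduced the Fisher memory curve. They proved that its sum equals one for normal linear networks and is at most the number of units for any linear network. Toyoizumi [9] obtained nearly extensive lifetimes with saturating units. For synapses, Lahiri and Ganguli [4] studied the best memory curve at a given number of states, and Benna and Fusi [5] built models whose signal decays approximately as $t^{-1/2}$. These results do not involve dissipation. Karbowski [6] compared dissipation with memory lifetime within the family of cascade models.

The closest techniques come from the thermodynamic uncertainty relation, which bounds the precision of a time-integrated current [10]. We use the perturbation of transition rates from its information-theoretic proofs [11]. The related bound on the cost of coherent oscillations was conjectured in [12], and Gu [13] proved a version with an extra factor depending on the oscillating mode. These statements concern one current or one mode. A capacity bound must control all the modes of an arbitrarily large network with a single dissipation budget.

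### 2.2 Memory Trace in Markov Networks

Let $(X_t)_{t\in\mathbb R}$ be a stationary, time-homogeneous Markov process with càdlàg paths in a Polish space, and let $\mu$ be the law of $X_0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The operators

$$B_tf(X_0)=\mathbb E[f(X_{-t})\mid X_0]$$

form a strongly continuous contraction semigroup. Throughout, $C$ denotes a universal constant that may change between lines.

**Definition 1 (Recurrent Network).** A network is such a process $X$ together with a real process $\xi$, called its input, with the following properties.

1. In a filtration to which $X$ is adapted, the increments of $\xi$ form a square-integrable martingale. Its predictable variation satisfies $d\langle\xi\rangle_t\le dt$, and its jumps have size at most $\beta$.
2. There is $g\in L^2(\mu)$ such that the *memory trace* $g_u=B_ug$ satisfies

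$$\mathbb E[\xi_{-a}-\xi_{-b}\mid X_0]=\int_a^b g_u(X_0)\,du,\qquad 0\le a<b. \tag{2}$$

Here $g$ is the best estimate of the most recent input from the state. The second condition asks that this estimate be square integrable and that older inputs act only through the state.

**Definition 2 (Memory Curve and Capacity).** The memory curve is the non-increasing function $J(t)=\|g_t\|^2$. The capacity over the lags $[t_0,T]$ is $\int_{t_0}^TJ(t)\,dt$.

The main example is the nonlinear recurrent network

$$dX_t=F(X_t)\,dt+\Sigma(X_t)\,dW_t+v(X_t)\,\bigl(s(t)\,dt+d\xi_t\bigr), \tag{3}$$

where $W$ and $\xi$ are independent standard Brownian motions and $s$ is a weak signal. In this case $\beta=0$. By Girsanov's theorem, the score of the path at zero signal, in the direction $s$, is $\int s\,d\xi$. The score of $X_0$ is its conditional expectation, $\int s(-u)g_u(X_0)\,du$. Thus $\langle g_u,g_t\rangle$ is the Fisher memory matrix of [2], normalized by the Fisher information in the input, and $J$ is its diagonal.

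The definition also covers reconstruction. By Eq. (2), the best nonlinear readout explains a fraction

$$h^{-1}\Bigl\|\int_t^{t+h}g_u\,du\Bigr\|^2\le\int_t^{t+h}J(u)\,du$$

of the variance of the Brownian increment $\xi_{-t}-\xi_{-t-h}$. Our upper bounds therefore apply to the capacity of [1], with any readout and any sampling step.

### 2.3 The Entropy Production Rate

**Definition 3 (Dissipation).** A network has dissipation at most $\sigma$ if, for all $h>0$,

$$D_{\mathrm{KL}}\bigl((X_u)_{0\le u\le h}\,\big\|\,(X_{h-u})_{0\le u\le h}\bigr)\le\sigma h .$$

The least such $\sigma$ is the usual entropy production rate of a jump process or an overdamped diffusion, in units of Boltzmann's constant. For a finite chain with generator $Q$ and fluxes $q_{xy}=\mu_xQ_{xy}$, it equals $\sum_{x\ne y}q_{xy}\log(q_{xy}/q_{yx})$.

## 3. The Memory Capacity

### 3.1 Capacity of Reversible Networks

We begin with networks that dissipate nothing. A standard Dirichlet form estimate gives a nonlinear counterpart of the unit capacity found in [2].

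**Theorem 1 (Capacity of Reversible Networks).** *If $\sigma=0$, then $\int_0^\infty J(t)\,dt\le1$.*

*Proof.* The semigroup is self-adjoint, so $\langle g_u,g_t\rangle=J((u+t)/2)\ge0$. Put $f=\int_0^tg_u\,du$. By Eq. (2), the martingale property and Cauchy–Schwarz,

$$\Bigl\langle\int_0^hg_u\,du,f\Bigr\rangle=\mathbb E\bigl[(\xi_0-\xi_{-h})(f(X_0)-f(X_{-h}))\bigr]\le\sqrt{2h\langle f,f-B_hf\rangle}.$$

Dividing by $h$ and letting $h\to0$ gives $\langle g,f\rangle^2\le2\langle f,g-g_t\rangle\le2\langle g,f\rangle$. Hence $2\int_0^{t/2}J=\langle g,f\rangle\le2$ for every $t$. ∎

### 3.2 Capacity of Linear Networks

Consider Eq. (3) with $F(x)=Ax$, where $A$ is Hurwitz, and with constant $v$ and $\Sigma$. Assume that $2D=vv^\top+\Sigma\Sigma^\top$ is positive definite. In coordinates where the stationary covariance is the identity, $A=-D+S$ with $S$ antisymmetric, and $J(t)=|e^{tA}v|^2$. The reversed process has drift $A^\top x$, so Girsanov's theorem gives $\sigma=\operatorname{Tr}(S^\top D^{-1}S)$.

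**Theorem 2 (Capacity of Linear Networks).** *In every dimension and for every $T>0$,*

$$\int_0^\infty e^{-t/T}J(t)\,dt\le1+\frac32\Bigl(\frac{\sigma T}{2}\Bigr)^{1/3}.$$

*Proof.* Let $\gamma=1/(2T)$ and $y_\omega=(\gamma+i\omega-A)^{-1}v$. The left side equals $\frac1{2\pi}\int|y_\omega|^2d\omega$, and

$$y_\omega^*v=(\gamma+i\omega)|y_\omega|^2+y_\omega^*Dy_\omega-y_\omega^*Sy_\omega. \tag{4}$$

Since $|y_\omega^*v|^2\le2y_\omega^*Dy_\omega$, the real part of Eq. (4) gives

$$y_\omega^*Dy_\omega\le2,\qquad |y_\omega^*v|\le2,\qquad |y_\omega|^2\le\frac1{2\gamma}. \tag{5}$$

For any $\lambda>0$, the imaginary part gives

$$|y_\omega|^2=\frac{\lambda^2|y_\omega|^2}{\lambda^2+\omega^2}+\frac{\omega\operatorname{Im}(y_\omega^*v)}{\lambda^2+\omega^2}+\frac{\omega\operatorname{Im}(y_\omega^*Sy_\omega)}{\lambda^2+\omega^2}.$$

We integrate against $d\omega/2\pi$. The first term contributes at most $\lambda T/2$. By Parseval's identity, the second contributes $\frac12v^\top(\gamma+\lambda-A)^{-1}v$. This is at most $1$, by Eq. (5) with $\gamma+\lambda$ in place of $\gamma$.

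For the third term, $|y_\omega^*Sy_\omega|\le\sqrt2\,|D^{-1/2}Sy_\omega|$. Moreover,

$$\frac1{2\pi}\int y_\omega y_\omega^*\,d\omega\preceq\int_0^\infty e^{tA}(2D)e^{tA^\top}dt=I,$$

so that $\frac1{2\pi}\int|D^{-1/2}Sy_\omega|^2d\omega\le\sigma$. Since $\frac1{2\pi}\int\omega^2(\lambda^2+\omega^2)^{-2}d\omega=1/(4\lambda)$, Cauchy–Schwarz bounds the third contribution by $\sqrt{\sigma/(2\lambda)}$. The choice $\lambda T=(\sigma T/2)^{1/3}$ proves the claim, with $\lambda\downarrow0$ if $\sigma=0$. ∎

### 3.3 Capacity of General Networks

A nonlinear network may concentrate its dissipation on exactly those states in which it remembers most, and the preceding argument does not control this correlation. We instead perturb the speed of the network. The perturbation and the estimate (b) below are those used for the uncertainty relation [11]. Part (a) shows that the perturbation acts on the whole semigroup as an approximate change of time.

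**Lemma 1 (Change of Speed).** *Let $Q$ generate a finite chain with stationary law $\mu>0$ and dissipation at most $\sigma$. There are generators $Q_\theta$, affine in $\theta\in[-\frac12,\frac12]$, with the same stationary law and the same allowed transitions as $Q$, such that for every $\ell>0$:*

*(a) $\|e^{\ell Q_\theta}-e^{(1-\theta)\ell Q}\|\le|\theta|$ as operators on $L^2(\mu)$;*

*(b) a stationary $Q_\theta$-path of duration $\ell$ has Fisher information at most $\sigma\ell/(2(1-|\theta|))$ about $\theta$.*

*Proof.* On allowed transitions, put $\zeta_{xy}=(q_{xy}-q_{yx})/(q_{xy}+q_{yx})$. Let $R$ be the reversible generator with fluxes

$$q_{xy}(1-\zeta_{xy})=\frac{2q_{xy}q_{yx}}{q_{xy}+q_{yx}},$$

and let $Q_\theta=(1-\theta)Q+\theta R$. Its fluxes are $q_{xy}(1-\theta\zeta_{xy})$, and it preserves $\mu$.

Write $\mathcal E(f)=-\langle f,Qf\rangle$ and $\mathcal R(f)=-\langle f,Rf\rangle$. The harmonic mean is at most the arithmetic mean, so $\mathcal R\le\mathcal E$. For unit vectors $f,f'$, put $a_r=e^{rQ_\theta^*}f'$ and $b_r=e^{(1-\theta)rQ}f$. Then

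$$\tfrac{d}{dr}\|a_r\|^2=-2(1-\theta)\mathcal E(a_r)-2\theta\mathcal R(a_r)\le-2\mathcal R(a_r),\qquad \tfrac{d}{dr}\|b_r\|^2\le-\mathcal R(b_r).$$

Thus $\int_0^\ell\mathcal R(a_r)\,dr\le1$ and $\int_0^\ell\mathcal R(b_r)\,dr\le1$. Duhamel's formula and Cauchy–Schwarz for the form $\mathcal R$ give

$$\bigl|\langle f',(e^{\ell Q_\theta}-e^{(1-\theta)\ell Q})f\rangle\bigr|=\Bigl|\theta\int_0^\ell\langle a_{\ell-r},Rb_r\rangle\,dr\Bigr|\le|\theta|,$$

which is (a).

The Fisher information of the path is $\ell\sum q_{xy}\zeta_{xy}^2/(1-\theta\zeta_{xy})$. Part (b) follows from

$$\sigma\ge\frac12\sum(q_{xy}+q_{yx})\,\zeta_{xy}\log\frac{1+\zeta_{xy}}{1-\zeta_{xy}}\ge2\sum q_{xy}\zeta_{xy}^2 .\qquad ∎$$

We next consider functions of both state and lag. Let $\mathcal H=L^2(\mu\otimes du)$, where $u\in\mathbb R$. For $f\in\mathcal H$, write $\hat f(x,\omega)=\int f(x,u)e^{-i\omega u}du$ and define the energy in a frequency band by

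$$e_f(x,\Omega)=\frac1{2\pi}\int_{-\Omega}^{\Omega}|\hat f(x,\omega)|^2\,d\omega .$$

Fix $\ell>0$ and $0<\delta\le\frac12$. Let $\rho(\tau)=(\delta\ell)^{-1}\cos^2(\pi\tau/(2\delta\ell))$ on $[-\delta\ell,\delta\ell]$. This probability density has Fisher information $\int\rho'^2/\rho=\pi^2/(\delta\ell)^2$. Define a contraction $\mathcal T$ of $\mathcal H$ and a number $I_*$ by

$$\mathcal Tf(\cdot,u)=\int\rho(\tau)\,B_{\ell-\tau}f(\cdot,u+\tau)\,d\tau,\qquad I_*=\frac{\sigma}{2(1-\delta)\ell}+\frac{\pi^2}{\delta^2\ell^2}.$$

Since $B_{\ell-\tau}g_{u+\tau}=g_{u+\ell}$, the operator $\mathcal T$ simply ages a memory trace. The next lemma shows that it must also act as a low-pass filter.

**Lemma 2 (Smoothing).** *Suppose that the dissipation is at most $\sigma$. Let $f\in\mathcal H$ and $U,V\ge0$ satisfy $e_f(x,\Omega)\le\Omega U(x)/\pi+V(x)$ for all $\Omega\ge0$ and almost all $x$. Then, for $n\ge2$,*

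$$\|\mathcal T^nf\|_{\mathcal H}\le\Biggl(\sqrt{\frac{I_*}{4\pi(n-1)}}\;\|U\|+\int V\,d\mu\Biggr)^{1/2}+n\delta\,\|f\|_{\mathcal H}.$$

*Proof.* We treat a finite state space here. Appendix A deduces the general case.

Write $B_t=e^{tQ}$. This reversed chain has the same dissipation as $X$. With $Q_\theta$ from Lemma 1, put $K_\tau=e^{\ell Q_{\tau/\ell}}$. Define $\mathcal M$ in the same way as $\mathcal T$, with $K_\tau$ in place of $B_{\ell-\tau}$. Both operators are contractions, and Lemma 1(a) gives $\|\mathcal M-\mathcal T\|\le\delta$. Hence $\|\mathcal M^n-\mathcal T^n\|\le n\delta$, and it remains to bound $\|\mathcal M^nf\|_{\mathcal H}$.

Draw $Y_0\sim\mu$ and $\tau_1,\dots,\tau_n\sim\rho$ independently, and then draw $Y_i\sim K_{\tau_i}(Y_{i-1},\cdot)$ in turn. Each $Y_i$ has law $\mu$, and

$$\mathcal M^nf(Y_0,u)=\mathbb E\bigl[f(Y_n,u+\tau_1+\dots+\tau_n)\mid Y_0\bigr].$$

Given $Y=(Y_0,\dots,Y_n)$, the $\tau_i$ are independent. Their densities $p_i(\tau)\propto\rho(\tau)K_\tau(Y_{i-1},Y_i)$ are $C^1$ and compactly supported.

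Let $I_i=\int p_i'^2/p_i$. The score $\partial_\tau\log K_\tau(Y_{i-1},Y_i)$ has conditional mean zero given $\tau_i$ and $Y_{i-1}$. As in the van Trees inequality [14], it follows that

$$\mathbb EI_i=\int\frac{\rho'^2}{\rho}+\mathbb E\bigl(\partial_\tau\log K_{\tau_i}(Y_{i-1},Y_i)\bigr)^2\le I_* . \tag{6}$$

The inequality uses Lemma 1(b) with $\theta=\tau/\ell$, since the endpoints of a path carry no more Fisher information than the path.

Fix $\omega$, and choose a phase $\psi$ such that $c:=|\hat p_i(\omega)|=\int p_i(\tau)\cos(\omega\tau+\psi)\,d\tau$. Integration by parts gives

$$\omega^2c^2=\Bigl(\int p_i'\sin(\omega\tau+\psi)\,d\tau\Bigr)^2\le I_i\int p_i\sin^2(\omega\tau+\psi)\,d\tau\le I_i(1-c^2).$$

This is the known inequality $|\hat p_i(\omega)|^2\le(1+\omega^2/I_i)^{-1}$ [15]. The map $I\mapsto\log(1+\omega^2/I)$ is convex. With $\bar I=\frac1n\sum_iI_i$, we obtain

$$\prod_i|\hat p_i(\omega)|^2\le w(\omega):=(1+\omega^2/\bar I)^{-n}.$$

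We first average over the $\tau_i$ given $Y$, and then apply Jensen's inequality and Plancherel's theorem. This yields

$$\|\mathcal M^nf\|_{\mathcal H}^2\le\mathbb E\,\frac1{2\pi}\int w(\omega)\,|\hat f(Y_n,\omega)|^2\,d\omega .$$

The even function $w$ decreases from $1$ to $0$, so it is a probability mixture of indicators of intervals $[-\Omega,\Omega]$. Also, since $\cos z\le e^{-z^2/2}$ for $|z|\le\pi/2$,

$$\frac1{2\pi}\int w=\frac{\sqrt{\bar I}}{2\pi}\int_{-\pi/2}^{\pi/2}\cos^{2n-2}z\,dz\le\sqrt{\frac{\bar I}{4\pi(n-1)}} .$$

The hypothesis on $e_f$ therefore gives

$$\|\mathcal M^nf\|_{\mathcal H}^2\le\mathbb E\Biggl[\sqrt{\frac{\bar I}{4\pi(n-1)}}\,U(Y_n)+V(Y_n)\Biggr].$$

Cauchy–Schwarz and Eq. (6) finish the proof. ∎

A memory trace is a conditional expectation of white noise, so its energy in a band is limited by the width of the band. Because $\bar I$ is random, we need this for all bands at once. The following lemma is proved in Appendix B.

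**Lemma 3 (Band Energy of the Trace).** *Let $f(x,u)=\mathbf 1_{[\ell,2\ell]}(u)\,g_u(x)$ and $0<\varepsilon\le1$. There is a function $G\ge0$ with $\|G\|\le1+2\varepsilon+\beta/\sqrt\ell$ such that, for almost all $x$ and all $\Omega\ge0$,*

$$e_f(x,\Omega)\le\bigl((1+\varepsilon)\ell\Omega/\pi+\varepsilon^{-3}\bigr)\,G(x).$$

We can now prove the main upper bound.

**Theorem 3 (Memory Curve of General Networks).** *Every network with dissipation at most $\sigma$ satisfies, for all $t>0$,*

$$J(t)\le C\Bigl(1+\frac{\beta}{\sqrt t}\Bigr)\Bigl(\frac1t+\sqrt{\frac\sigma t}\Bigr). \tag{7}$$

*Moreover, if $0<\varepsilon\le1$ and $t\ge\beta^2\varepsilon^{-3}$, then*

$$J(t)\le(1+C\varepsilon)\sqrt{\frac{\sigma}{8\pi t}}+\frac{C}{\varepsilon^4t}. \tag{8}$$

*Proof.* Take $f$ as in Lemma 3 and suppose that $2n\delta<1$. For $u\in[\ell+n\delta\ell,\,2\ell-n\delta\ell]$, the semigroup property gives $\mathcal T^nf(\cdot,u)=g_{u+n\ell}$. Since $J$ is non-increasing,

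$$\|\mathcal T^nf\|_{\mathcal H}^2\ge(1-2n\delta)\,\ell\,J((n+2)\ell),\qquad\|f\|_{\mathcal H}^2\le\ell J(\ell).$$

Lemmas 2 and 3 thus give

$$\sqrt{(1-2n\delta)\,J((n+2)\ell)}\le\sqrt{\Lambda}+n\delta\sqrt{J(\ell)}, \tag{9}$$

where

$$\Lambda=\Bigl(1+2\varepsilon+\frac\beta{\sqrt\ell}\Bigr)\Biggl((1+\varepsilon)\sqrt{\frac{I_*}{4\pi(n-1)}}+\frac1{\varepsilon^3\ell}\Biggr).$$

We first prove Eq. (7). Let $\Psi(t)=(1+\beta/\sqrt t)(1/t+\sqrt{\sigma/t})$, and note that $\Psi(\ell)\le8\Psi(4\ell)$. With $n=2$, $\delta=1/32$ and $\varepsilon=1$, Eq. (9) implies

$$\sqrt{J(4\ell)}\le C\sqrt{\Psi(4\ell)}+\tfrac18\sqrt{J(\ell)}.$$

The number $M=\sup_{0<u\le t}\sqrt{J(u)/\Psi(u)}$ is finite, because $J\le\|g\|^2$ and $\Psi(u)\ge1/t$. It satisfies $M\le C+M/\sqrt8$, which proves Eq. (7).

For $\varepsilon>1/10$, Eq. (8) follows from Eq. (7). Otherwise we may increase $\varepsilon$ by a factor of at most two so that $n=1/\varepsilon\ge10$ is an integer. Put $\ell=t/(n+2)$ and $\delta=\varepsilon^3$. Then $n\delta=\varepsilon^2$ and $\beta/\sqrt\ell\le2\varepsilon$, while

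$$\sqrt{\frac{I_*}{4\pi(n-1)}}\le\sqrt{\frac{\sigma}{8\pi t}\cdot\frac{n+2}{(n-1)(1-\delta)}}+\frac{C}{\varepsilon^{7/2}t}.$$

Hence $\Lambda\le\Xi:=(1+C\varepsilon)\sqrt{\sigma/(8\pi t)}+C\varepsilon^{-4}/t$. Eq. (7) gives $J(\ell)\le C\Xi/\varepsilon$, so the last term of Eq. (9) is at most $C\varepsilon^{3/2}\sqrt\Xi$. It follows that $J(t)\le(1+C\varepsilon)\Xi$, which is Eq. (8). ∎

**Corollary 3.1 (Capacity of General Networks).** *If $\beta=0$, then for all $t>0$ and $0<t_0<T$,*

$$J(t)\le\sqrt{\frac{\sigma}{8\pi t}}+\frac{C(1+\sigma t)^{2/5}}{t},\qquad\int_{t_0}^TJ\le\sqrt{\frac{\sigma T}{2\pi}}+C(\sigma T)^{2/5}+C\log\frac T{t_0}.$$

*Proof.* Take $\varepsilon=(1+\sigma t)^{-1/10}$ in Eq. (8) and integrate. ∎

## 4. The Effects of a Clocked State Memory

We now show that the constant in Theorem 3 is attained. The network consists of a clock $\Theta$ on a circle of length $K\Delta$ and $K$ real memory slots:

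$$d\Theta=dt+\sqrt{2/\sigma}\;dW,\qquad dz_j=-\tfrac12a_j(\Theta)^2z_j\,dt+a_j(\Theta)\,(s\,dt+d\xi). \tag{10}$$

For $j=0,\dots,K-1$ and a parameter $\eta>0$, the gates are

$$a_j(\theta)=\Delta^{-1/2}\alpha(\theta/\Delta-j),\qquad\alpha(y)=(y+\eta)^{-1/2}\,\mathbf 1_{[0,1)}(y).$$

Exactly one gate is open at a time, so the slots form a circular queue. The write operation is a delta rule, as in fast weight memories [16]. Shaping a coupling in time so that it absorbs a whole pulse is an idea familiar from quantum state transfer [17].

**Theorem 4 (Memory Curve of the Clocked Network).** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon$ with the following property. For all $\sigma,T>0$, some network of the form (10) has dissipation at most $\sigma$ and satisfies*

$$J(t)\ge(1-\varepsilon)\sqrt{\frac{\sigma}{8\pi t}}\qquad\text{for all }c_\varepsilon/\sigma\le t\le T .$$

*Proof.* Set $s=0$ and condition on the path of the clock. The slots are then independent standard Ornstein–Uhlenbeck processes, with slot $j$ running on the time scale $\int a_j(\Theta)^2dt$. So the product of the uniform law and $\mathcal N(0,I_K)$ is stationary.

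Ornstein–Uhlenbeck processes are reversible. The reversed network is therefore Eq. (10) with clock drift $-1$, and the conditional law of the slots given the clock is unchanged. By Girsanov's theorem, the dissipation is $2^2/(2\cdot2/\sigma)=\sigma$.

Gaussian conditioning shows that Eq. (2) holds with $g=\sum_ja_j(\Theta)z_j$ and

$$g_t(X_0)=\sum_jz_j(0)\;\mathbb E\Bigl[a_j(\Theta_{-t})\exp\Bigl(-\tfrac12\int_{-t}^0a_j(\Theta_r)^2dr\Bigr)\Bigm|\Theta_0\Bigr]. \tag{11}$$

Let $b=2t/\sigma$ and let $\phi$ be the standard normal density. Write $\{\theta\}$ for the representative of $\theta$ in $[-K\Delta/2,K\Delta/2)$. We test the trace against

$$h=\sqrt{\Delta/b}\,\sum_jz_j\,\phi\bigl(\{\Theta-t-j\Delta\}/\sqrt b\bigr).$$

Since $\Theta$ is uniform, $\|h\|^2\le b^{-1/2}\int\phi^2=1/(2\sqrt{\pi b})$.

Write $\Theta_{-t}=(j+y)\Delta$, where $j$ is the slot open at time $-t$ and $y$ is uniform on $[0,1)$. Eq. (11) gives

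$$\sqrt b\,\langle g_t,h\rangle=\mathbb E\Bigl[\alpha(y)\exp\Bigl(-\tfrac12\int_{-t}^0a_j(\Theta_r)^2dr\Bigr)\,\phi\bigl(\{\Theta_0-t-j\Delta\}/\sqrt b\bigr)\Bigr]. \tag{12}$$

At time $-t+r\Delta$, the unwrapped clock equals $(j+y+r+\kappa\widetilde W_r)\Delta$. Here $\kappa^2=2/(\sigma\Delta)$ and $\widetilde W$ is a standard Brownian motion independent of $y$. Define

$$\Gamma=\alpha(y)\exp\Bigl(-\tfrac12\int_0^\infty\alpha(y+r+\kappa\widetilde W_r)^2\,dr\Bigr)\le\eta^{-1/2}.$$

Almost surely $\widetilde W_r/r\to0$. The integrand is thus bounded and has bounded support, uniformly in $\kappa\le1$. As $\kappa\to0$, dominated convergence gives

$$\Gamma\longrightarrow\alpha(y)\exp\Bigl(-\tfrac12\int_y^1\alpha^2\Bigr)=(1+\eta)^{-1/2}$$

almost surely, and hence in $L^1$.

Take $K\Delta\ge4(T+\Delta)$. Let $p_K$ be the probability that the unwrapped clock travels a distance $K\Delta/4$ within time $T$. Outside this event, the first two factors in Eq. (12) have product at least $\Gamma$, and the argument of $\phi$ is $Z+y\Delta/\sqrt b$, where $Z=(W_0-W_{-t})/\sqrt t$. The function $\phi$ is $1$-Lipschitz and bounded by $1$, and $\mathbb E\phi(Z)=1/(2\sqrt\pi)$. Since the integrand in Eq. (12) is nonnegative,

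$$\sqrt b\,\langle g_t,h\rangle\ge\frac{(1+\eta)^{-1/2}}{2\sqrt\pi}-\mathbb E\bigl|\Gamma-(1+\eta)^{-1/2}\bigr|-\frac{\sigma\Delta}{\sqrt{2\sigma t}}-\frac{p_K}{\sqrt\eta}.$$

Choose $\eta$ small, then $\sigma\Delta$ large, and then $c_\varepsilon$ large, each depending only on $\varepsilon$. Finally choose $K$ large. The right side is then at least $\sqrt{1-\varepsilon}/(2\sqrt\pi)$ throughout the stated range. Therefore

$$J(t)\ge\frac{\langle g_t,h\rangle^2}{\|h\|^2}\ge\frac{1-\varepsilon}{2\sqrt{\pi b}}=(1-\varepsilon)\sqrt{\frac\sigma{8\pi t}}.\qquad ∎$$

Combining Theorem 4 with Corollary 3.1 gives our main result.

**Corollary 4.1 (Optimal Memory at a Given Dissipation).** *Over all networks with $\beta=0$ and dissipation at most $\sigma$, Eq. (1) holds. For fixed $\sigma,t_0>0$,*

$$\sup\int_{t_0}^TJ(t)\,dt=(1+o(1))\sqrt{\frac{\sigma T}{2\pi}}\qquad\text{as }T\to\infty .$$

**Remark 1.** By Theorem 2, a linear network needs $\sigma T=\Omega(k^3)$ to reach a large capacity $k$ within horizon $T$. Gating reduces the cost to $(2\pi+o(1))k^2$, because all the slots share one clock.

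## 5. Memory of Complex Synapses

In the model of [4] with balanced plasticity, a synapse receives events at the times of a Poisson process of rate one. Each event has a fair sign and updates the finite internal state by a stochastic matrix $P_+$ or $P_-$. The weight $w(x)\in\{\pm1\}$ is a function of the state. For $N$ independent synapses, the signal-to-noise ratio of a memory of age $t$ is $\sqrt N\,m(t)$, where

$$m(t)=\tfrac12\,\mu(P_+-P_-)\,e^{tQ}w,\qquad Q=\tfrac12(P_++P_-)-I .$$

The dissipation of the synapse is that of the chain $Q$. Let $m^*(t,\sigma)$ be the supremum of $m(t)$ over synapses with any finite number of states and dissipation at most $\sigma$.

**Theorem 5 (Synaptic Memory at a Given Dissipation).** *For $t\ge1$ and $0\le\sigma\le1$, up to universal constant factors,*

$$m^*(t,\sigma)\asymp t^{-1/2}+(\sigma/t)^{1/4}.$$

*Consequently, for large $N$, the greatest age at which the signal-to-noise ratio can reach one is $\Theta(N+\sigma N^2)$.*

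*Proof.* Let $\xi$ be the running sum of the signs. Definition 1 holds with $\beta=1$ and $g(x)=[\mu(P_+-P_-)]_x/(2\mu_x)$. Thus $m(t)=\langle g_t,w\rangle\le\sqrt{J(t)}$, and Eq. (7) gives the upper bound.

For the lower bound we may allow $|w|\le1$, since $m(t)$ is linear in $w$. Put

$$p=\sqrt\sigma/2,\qquad H=\lceil4\sqrt t\,\rceil,\qquad\bar\nu=\min\{t,\,H/p+1\},\qquad L=\lceil5\sqrt{\bar\nu}\,\rceil,$$

with $\bar\nu=t$ when $\sigma=0$. The state consists of a clock on a cycle of $KH$ sites and $K$ counters in $\{1,\dots,L\}$. The cycle is divided into $K$ blocks of $H$ consecutive sites, each addressing one counter.

At each event we toss a fair coin. On heads, the clock moves by $\pm1$ with probabilities $(1\pm p)/2$. On tails, the addressed counter moves by the sign of the event, unless it would leave its range. The uniform law is stationary and the counter fluxes are symmetric. The dissipation is therefore $\frac p2\log\frac{1+p}{1-p}\le2p^2\le\sigma$.

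The function $\psi(i)=-\cos(\pi(i-\frac12)/L)$ is an eigenfunction of a counter update with a fair sign, with eigenvalue $\cos(\pi/L)$. Immediately after an update of a uniform counter, its covariance with the sign is $\frac2L\cos\frac\pi{2L}$.

Let $w$ be $\psi$ of the counter addressed by the site $\lfloor pt/2\rfloor$ steps behind the clock. Let $\mathcal A$ be the event that, at time $t$, this is the counter that was addressed at time $0$. Let $\nu$ be the number of updates of the latter counter during $(0,t]$. The clock and the other counters do not depend on the stored sign, so

$$m(t)=\frac1L\cos\frac\pi{2L}\;\mathbb E\bigl[\mathbf 1_{\mathcal A}\cos^\nu(\pi/L)\bigr].$$

The displacement of the clock has mean $pt/2$ and variance $t/2$, and it is independent of the uniform starting site. Hence $\Pr(\mathcal A^c)\le(\sqrt{t/2}+1)/H\le\frac12$.

Clearly $\mathbb E\nu\le t$. On the infinite line, the clock visits each site at most $1/p$ times in expectation, with one update per visit on average. Thus $\mathbb E\nu\le\bar\nu$ once $K$ is large. Using $\cos^\nu z\ge1-\nu z^2/2$, we find

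$$m(t)\ge\frac1L\cos\frac\pi{10}\,\Bigl(\frac12-\frac{\pi^2}{50}\Bigr)\ge\frac1{4L}.$$

Since $\bar\nu\le\min\{t,\,11\sqrt{t/\sigma}\}$, the lower bound follows. Solving $\sqrt N\,m^*\asymp1$ for $t$ gives the lifetime. ∎

## 6. Discussion and Future Work

We studied the memory of recurrent networks when dissipation is the limited resource. Reversible networks have capacity at most one. Over a horizon $T$, linear networks have capacity $O(1+(\sigma T)^{1/3})$, and the best nonlinear networks reach $\sqrt{\sigma T/(2\pi)}$ asymptotically. For synapses, the decay $t^{-1/2}$ is optimal under detailed balance, and improving it by a large factor $r$ requires a dissipation of order $r^4$ over the age of the memory.

The results concern autonomous networks in continuous time. A digital network receives its timing from a clock, and the bounds apply only when that clock is included in the state. Definition 3 also treats all variables as even under time reversal. For systems with momenta the theorems remain true, but $\sigma$ need not equal the physical dissipation.

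Three questions remain. First, our general bound allows a constant capacity for each doubling of the lag below $1/\sigma$, which produces the logarithm in Corollary 3.1. Theorems 1 and 2 show that this term is absent for reversible and linear networks, and we have not removed it in general. Second, our optimal network gates its input, and we do not know whether a fixed input vector can attain the same constant. Third, the constructions make no attempt to save units or states, so the joint tradeoff between size and dissipation is still to be determined.

## Appendix A. Lemma 2 on a General State Space

Take increasing finite partitions that generate the Borel sets, and let $E_k$ be the corresponding conditional expectations under $\mu$. For $h>0$, the operator

$$Q^{h,k}=(E_kB_hE_k-I)/h$$

generates a finite chain on the cells of positive mass. Its fluxes are $h^{-1}\Pr(X_0\in x,\,X_{-h}\in y)$. By Definition 3 and the data processing inequality, its dissipation is at most $\sigma$.

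By Jensen's inequality, $E_kf$ satisfies the hypothesis of the lemma with $E_kU$ and $E_kV$, and none of the norms on the right side increases. The finite case therefore gives the stated bound when $B_r$ is replaced by $e^{rQ^{h,k}}E_k$ in the definition of $\mathcal T$.

As $k\to\infty$, these contractions converge strongly to $e^{r(B_h-I)/h}$, by martingale convergence and the exponential series. Hille's exponential formula [18, Section 1.8] states that $e^{r(B_h-I)/h}\to B_r$ strongly as $h\to0$, for every strongly continuous semigroup. Strong convergence of contractions on $L^2(\mu)$ extends to $\mathcal H=L^2(\mu)\otimes L^2(\mathbb R)$. Dominated convergence in $\tau$ then carries the bound to $\mathcal T^nf$. ∎

## Appendix B. Proof of Lemma 3

Let $Z(\omega)=\int_{(-2\ell,-\ell]}e^{i\omega r}d\xi_r$. Approximating the exponential by step functions in Eq. (2) gives $\hat f(X_0,\omega)=\mathbb E[Z(\omega)\mid X_0]$.

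Put $k=\ell\Omega/\pi$, and let $[\xi]$ and $\langle\xi\rangle$ be the quadratic and predictable variations over $(-2\ell,-\ell]$. Itô's formula and the stochastic Fubini theorem give

$$\mathcal N(k):=\frac1{2\pi}\int_{-\Omega}^\Omega|Z(\omega)|^2d\omega=\frac k\ell[\xi]+D_k,\qquad D_k=2\iint_{r<r'}\frac{\sin\Omega(r'-r)}{\pi(r'-r)}\,d\xi_r\,d\xi_{r'} .$$

We apply the Itô isometry twice and use $d\langle\xi\rangle_r\le dr$, obtaining

$$\mathbb ED_k^2\le4\ell\int_0^\infty\frac{\sin^2\Omega u}{\pi^2u^2}\,du=2k .$$

The martingale increment $[\xi]-\langle\xi\rangle$ has second moment $\mathbb E\sum_r(\xi_r-\xi_{r-})^4\le\beta^2\ell$. Hence $[\xi]/\ell$ has $L^2$ norm at most $1+\beta/\sqrt\ell$.

For $j\ge0$ let $k_j=\varepsilon^{-3}(1+\varepsilon)^j$, and define

$$G_0=\frac{[\xi]}{\ell}+\sup_j\frac{|D_{k_j}|}{k_j}.$$

The supremum has second moment at most $\sum_j2/k_j\le4\varepsilon^2$. So $G_0$ has $L^2$ norm at most $1+2\varepsilon+\beta/\sqrt\ell$.

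For any $k\ge0$, the smallest $k_j\ge k$ is at most $(1+\varepsilon)k+\varepsilon^{-3}$. Since $\mathcal N$ is non-decreasing,

$$\mathcal N(k)\le\mathcal N(k_j)\le\bigl((1+\varepsilon)k+\varepsilon^{-3}\bigr)G_0 .$$

Set $G(X_0)=\mathbb E[G_0\mid X_0]$. Conditional Jensen's inequality proves the claim for each rational $\Omega$, and continuity extends it to all $\Omega$. ∎
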